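# Linear message passing is universal on randomly perturbed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks often lose little accuracy when their activation functions are removed, although linear networks are weaker in the worst case. Are the graphs that need nonlinearity robust, or does a little noise destroy them? We answer this question in the smoothed model, in which every pair of nodes of an arbitrary graph on $n$ nodes is flipped with probability $p$. For $(1+\varepsilon)\log n/n\le p\le 1/2$, we prove that with high probability the adjacency matrix and the degree matrix generate all $n\times n$ matrices. Consequently, a message-passing network without any nonlinearity can produce every node embedding from every nonzero input. It needs $O(\log n/\log(np))$ rounds of communication. This order is optimal, and below the stated noise level even nonlinear networks can fail. The result strengthens the smoothed analysis of colour refinement by Anastos, Kwan and Moore. Without noise, we show that $\Omega(n)$ nonlinear layers can be necessary, even if linear layers are free.

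## 1 Introduction

Most neural networks for graphs alternate between two operations: nodes exchange messages with their neighbours, and each node applies a nonlinear function to what it has received (Gilmer et al., 2017). Such networks can separate exactly the nodes that colour refinement separates (Xu et al., 2019; Morris et al., 2019). The constructions behind this result use a nonlinearity in every round. In experiments, however, the nonlinearities can often be dropped (Wu et al., 2019; Salha et al., 2020).

Existing theory explains this only in part. There are graphs on which linear propagation is weaker than colour refinement (Chen et al., 2021; Verbitsky and Zhukovskii, 2023). Wang and Zhang (2022) ask whether nonlinearity is useful at all and give a conditional answer: a linear spectral network can produce any node signal if the spectrum is simple and the input has a component along every eigenvector. For the adjacency matrix and constant input, these conditions hold in dense Erdős–Rényi graphs (O'Rourke and Touri, 2016). Simple spectrum is also known for Erdős–Rényi graphs of sufficiently large polylogarithmic degree (Lopatto and Luh, 2021). These results do not cover graphs with arbitrary structure and little randomness.

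For nonlinear networks, that regime is understood through smoothed analysis (Spielman and Teng, 2004). Extending Babai et al. (1980) and Gaudio et al. (2022), Anastos et al. (2024, Theorem 1.2) prove that, with high probability, colour refinement separates all nodes of any graph once each pair has been flipped with probability $p\in[(1+\varepsilon)\log n/n,\,1/2]$. This is the closest earlier result to ours. To our knowledge, it has remained open whether linear networks have the same power at this noise level. We show that they do.

**Contributions:** (1) We prove that, under the same perturbation, linear message passing implements every linear map on node signals. It therefore represents every embedding that any other model can represent. (2) We show that our noise level is asymptotically optimal and that our number of communication rounds is optimal up to a constant factor. (3) We show that without perturbation, the number of nonlinear layers needed to match colour refinement is $\Theta(n)$ in the worst case.

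## 2 Preliminaries

Graphs are simple and undirected, with node set $V=\{1,\dots,n\}$, adjacency matrix $A$ and diagonal degree matrix $D$. Node features form a matrix $X\in\mathbb R^{n\times g}$. We write $A_{R,C}$ for the submatrix with rows $R$ and columns $C$, and $F[U]$ for the subgraph of a graph $F$ induced by $U$. A *trail* is a walk that repeats no edge, and a *path* is a walk that repeats no node. Logarithms are natural.

**Linear message passing.** In a message-passing layer, the message from $j$ to $i$ is a function of the two states $h_i$ and $h_j$, and node $i$ updates its state using the sum of its messages. If the message and update functions are linear, the layer is

$$h_i'=h_iW_0+\sum_{j\sim i}(h_jW_1+h_iW_2),\qquad\text{that is,}\qquad H'=HW_0+AHW_1+DHW_2 .$$

A *linear network* is a composition of such layers with input $X$. We call a layer a *hop* if $W_1\ne0$. Only hops transmit states between nodes. The operators associated with $K$ hops form the space

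$$\mathcal L_K=\operatorname{span}\{f_0(D)\,A\,f_1(D)\cdots A\,f_j(D)\;:\;0\le j\le K,\ f_0,\dots,f_j\text{ polynomials}\}.$$

By interpolation, the $f_i$ may be arbitrary functions of the degree.

**Solution spaces.** We compare models on a fixed graph by their *solution spaces*, a notion used by Klepper and von Luxburg (2022). The solution space of a model is the set of embeddings $Z\in\mathbb R^{n\times d}$ that it outputs for some choice of weights. We write $\mathcal Z_K(X)$ for the solution space of linear networks with at most $K$ hops. The weights are shared by all nodes, and the networks receive no node identifiers.

**Randomly perturbed graphs.** Given a graph $G_0$, we obtain $G$ by flipping every pair of nodes independently with probability $p$. A flip turns an edge into a non-edge and vice versa. We set $\Delta=np$.

## 3 After a small perturbation, linear networks represent every embedding

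Throughout this section and the appendix, $A$ and $D$ belong to the perturbed graph $G$. We make a single assumption.

**Assumption 1.** For a fixed $\varepsilon>0$, we have $(1+\varepsilon)\log n/n\le p\le1/2$.

- The graph $G_0$ is unrestricted. It may be dense, regular or disconnected. All estimates are uniform in $G_0$ and $p$, and $n$ is sufficiently large in terms of $\varepsilon$.
- The results extend to every random graph whose edges are independent with probabilities $p_{ij}\in[p,1-p]$, such as a stochastic block model. For $p<1/2$, first draw $G_0$ with edge probabilities $(p_{ij}-p)/(1-2p)$ and then perturb it.

The difficulty is that products of $A$ and $D$ depend on $G_0$ in an uncontrolled way. We will treat a few random entries of $A$ as variables. The highest-degree terms of a product then come from walks that use variable entries only. Our first lemma shows that these terms suffice to bound a rank. It is a vector-valued form of the leading-monomial counting behind the footprint bound (Geil and Høholdt, 2000). Grebennikov (2026) uses related linear algebra on the cube for anti-concentration.

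**Lemma 1 (Leading terms bound the expected rank).** *Let $\xi$ be uniform on $\{0,1\}^I$, and write $\xi^S=\prod_{e\in S}\xi_e$. Let $v_1,\dots,v_N$ be multilinear polynomials with coefficients in a finite-dimensional real vector space, of the form*

$$v_j(\xi)=\xi^{S_j}u_j+(\text{terms of degree less than }|S_j|).$$

*Then*

$$\mathbb E\dim\operatorname{span}\{v_j(\xi):j\le N\}\ \ge\ \mathbb E\dim\operatorname{span}\{u_j:\xi^{S_j}=1\}.$$

*Proof.* Consider the space of all functions $f$ on the cube with $f(\xi)\in\operatorname{span}\{v_j(\xi):j\le N\}$ for every $\xi$. Its dimension is $2^{|I|}$ times the left side.

For each $S\subseteq I$, choose $J_S\subseteq\{j:S_j\subseteq S\}$ such that $(u_j)_{j\in J_S}$ is a basis of $\operatorname{span}\{u_j:S_j\subseteq S\}$. For $j\in J_S$, the function $\xi^{S\setminus S_j}v_j(\xi)$ belongs to our space. It equals $\xi^Su_j$ plus terms of lower degree.

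These functions are linearly independent. Indeed, in a nontrivial linear combination, take a set $S$ of largest size that occurs. The coefficient of $\xi^S$ is a nontrivial combination of $(u_j)_{j\in J_S}$, so it is nonzero. The number of functions is $\sum_S|J_S|$, which is $2^{|I|}$ times the right side. ∎

The second lemma allows us to miss some dimensions.

**Lemma 2 (Products fill a small gap).** *If a subspace $\mathcal L\subseteq\mathbb R^{n\times n}$ has codimension $r<n/2$, then the products $LL'$ with $L,L'\in\mathcal L$ span $\mathbb R^{n\times n}$.*

*Proof.* Otherwise some $N\ne0$ satisfies $\operatorname{Tr}(NLL')=0$ for all $L,L'\in\mathcal L$. The trace form is nondegenerate, so $\dim(N\mathcal L)\le r$. Left multiplication by $N$ has rank at least $n$ on $\mathbb R^{n\times n}$. Hence $\dim(N\mathcal L)\ge n-r>r$, a contradiction. ∎

We now choose the variables. We use the parameters

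$$b=\lfloor\Delta^{1/40}\rfloor,\qquad q=b^{10},\qquad k=\lceil 9\log n/\log b\rceil .$$

Note that $b\to\infty$, $q^2\le\sqrt\Delta$ and $k=O(\log n/\log\Delta)$.

**Marked pairs.** We generate $G$ as follows, independently for all pairs. A pair is *marked* with probability $b/(12n)$. An unmarked pair is *active* with probability $\pi$, where

$$\frac b{12n}+\Big(1-\frac b{12n}\Big)\pi=2p .$$

Thus $(2-o(1))p\le\pi\le2p$. For a marked or active pair, a fair coin decides whether it is an edge. Every other pair keeps its status from $G_0$. Each pair is flipped with probability $p$, as required.

Let $M$ be the graph of marked pairs. Give each marked pair an independent uniform label in $\{1,2\}$. Let $F_1$ and $F_2$ consist of the marked pairs that are edges of $G$ and have label $1$ and $2$, respectively.

Let $M^\circ$ be the subgraph of $M$ induced by the nodes of $M$-degree at most $b$. Two distinct nodes are *close* if they are at distance at most two in $M^\circ$. Each node is close to at most $b^2$ others.

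**Colours.** For an integer $x$, put $\chi(x)=\lfloor x/q\rfloor\bmod q$. The *colour* of node $i$ is $\chi(\deg_G i)$. Let $C_t$ be the set of nodes of colour $t$, and let $\Pi_t$ be the coordinate projection onto $C_t$. It is a function of $D$.

Let $\beta_i$ be the number of unmarked edges of $G$ at $i$. A node $i$ of $M^\circ$ is *clean* if

- $\chi$ is constant on $[\beta_i,\beta_i+b]$, and
- $\chi(\beta_j)\ne\chi(\beta_i)$ for every node $j$ close to $i$.

A clean node has colour $\chi(\beta_i)$, whatever the coins of the marked pairs are. For two colours $t,t'$, possibly equal, set

$$U_{t,t'}=\{i:\ i\text{ is clean and }\chi(\beta_i)\notin\{t,t'\}\}.$$

This set depends only on $M$ and $\beta$, and it is disjoint from $C_t\cup C_{t'}$.

**Linked nodes.** Let $U\subseteq V$. Call $w\in U$ *central* if more than $n/2$ nodes lie within distance $k$ of $w$ in $F_2[U]$. Let $R(U)$ be the set of central nodes from which a path with exactly $k$ edges in $F_1[U]$ leads to a central node. If $U'\subseteq U$, then $R(U')\subseteq R(U)$.

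Call a trail *admissible* if it has between $k$ and $3k$ edges and its first $k$ edges form a path. Any two central nodes are within distance $2k$ in $F_2[U]$, and $F_1$ and $F_2$ share no edge. Therefore

$$\text{for all }w,w'\in R(U)\text{, an admissible trail in }(F_1\cup F_2)[U]\text{ leads from }w\text{ to }w'. \tag{1}$$

This includes the case $w=w'$. We need two probabilistic facts about the construction. Both are proved in Appendix A.

**Lemma 3 (Colours identify long paths).** *The following event $\mathcal E$, which depends only on $M$ and $\beta$, has probability at least $1-n^{-20}$. Whenever a path $w_0\dots w_k$ and a walk $w_0'\dots w_k'$ in $M^\circ$ satisfy $\chi(\beta_{w_i})=\chi(\beta_{w_i'})$ for all $i$, we have $w_i=w_i'$ for some $i$.*

**Lemma 4 (Linked nodes give full column rank).** *Let $\kappa_{t,t'}=\dim\ker A_{R(U_{t,t'}),\,C_t\cup C_{t'}}$. There is $c=c(\varepsilon)>0$ such that, for all colours $t,t'$,*

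$$\mathbb E\,\kappa_{t,t'}\le e^{-c\Delta}+2n^{-4}.$$

**Theorem 5 (Linear message passing implements every linear map).** *There is an absolute constant $C$ with the following property. Under Assumption 1, for every graph $G_0$, with probability $1-o(1)$ we have*

$$\mathcal L_K=\mathbb R^{n\times n}\qquad\text{for all }K\ge C\,\frac{\log n}{\log(np)}.$$

*Proof.* Write $\mathcal L=\mathcal L_{3k+2}$. This space is closed under multiplication by the $\Pi_t$ on either side, so it is the direct sum of its blocks $\Pi_t\mathcal L\Pi_{t'}$. Let $r_{t,t'}$ be the codimension of such a block in $\mathbb R^{C_t\times C_{t'}}$. We bound these codimensions one at a time.

Fix $t,t'$ and put $U=U_{t,t'}$. Condition on $M$, the labels, the outcomes of all unmarked pairs, and the coins of all marked pairs not contained in $U$. Assume that $\mathcal E$ holds. The remaining randomness is the uniform vector $\xi$ of edge indicators of the pairs in $M[U]$.

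No colour depends on $\xi$, because nodes in $U$ are clean and all other nodes have fixed degree. Thus all projections $\Pi_s$ are constant. Since $C_t\cup C_{t'}$ avoids $U$, the matrices $\Pi_tA$ and $A\Pi_{t'}$ are constant as well.

For an admissible trail $w=w_0\dots w_j$ in $M[U]$ with colours $c_0,\dots,c_j$, define

$$v_w(\xi)=\Pi_tA\,\big[\Pi_{c_0}A\,\Pi_{c_1}\cdots A\,\Pi_{c_j}\big]\,A\Pi_{t'}\ \in\ \Pi_t\mathcal L\Pi_{t'} .$$

The bracket is the sum of $a_{w_0'w_1'}\cdots a_{w_{j-1}'w_j'}\,e_{w_0'}e_{w_j'}^{\mathsf T}$ over all node sequences $w'$ with colours $c_0,\dots,c_j$. Every entry of $A$ is a constant or a coordinate of $\xi$. After reducing with $\xi_e^2=\xi_e$, a summand has degree less than $j$ unless $w'$ is a trail in $M[U]$.

The only such trail is $w$. Indeed, $\mathcal E$ gives $w_i'=w_i$ for some $i\le k$. If the two trails agree at one position, then at an adjacent position their nodes are equal or close. These nodes are clean and have the same colour, so they are equal. Hence $w'=w$. Writing $E(w)$ for the edge set of $w$, we obtain

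$$v_w(\xi)=\xi^{E(w)}\,(\Pi_tAe_{w_0})(\Pi_{t'}Ae_{w_j})^{\mathsf T}+(\text{terms of lower degree}).$$

We apply Lemma 1 to the family of all $v_w$. Let $R=R(U)$. By (1), the leading coefficients of the trails with $\xi^{E(w)}=1$ include $(\Pi_tAe_x)(\Pi_{t'}Ae_y)^{\mathsf T}$ for all $x,y\in R$. These matrices span a space of dimension

$$\operatorname{rank}(A_{R,C_t})\cdot\operatorname{rank}(A_{R,C_{t'}})\ \ge\ |C_t||C_{t'}|-2n\,\kappa_{t,t'} .$$

Lemma 1 therefore gives $\mathbb E_\xi\,r_{t,t'}\le2n\,\mathbb E_\xi\,\kappa_{t,t'}$. We remove the conditioning, sum over the $q^2\le\sqrt\Delta$ pairs of colours, and use Lemma 4:

$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{codim}\mathcal L]\le2n\sqrt\Delta\,\big(e^{-c\Delta}+2n^{-4}\big)=o(n).$$

By Markov's inequality and Lemma 3, $\operatorname{codim}\mathcal L<n/2$ with probability $1-o(1)$. In that case Lemma 2 shows that $\mathcal L_{6k+4}=\mathbb R^{n\times n}$. Finally, $6k+4=O(\log n/\log\Delta)$. ∎

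**Corollary 6 (Representational power of linear networks).** *On the event of Theorem 5, we have $\mathcal Z_K(X)=\mathbb R^{n\times d}$ simultaneously for all $X\ne0$ and all $d$. Depth $n$ and hidden width $n$ suffice, and only the last layer has to depend on the target embedding.*

*Proof.* Let $\mathcal V$ be the span of the current channels, initially the column space of $X$. If $D\mathcal V\not\subseteq\mathcal V$, use a layer with $W_1=0$ to output a basis of $\mathcal V+D\mathcal V$. Otherwise, use a hop to output a basis of $\mathcal V+A\mathcal V$.

By Theorem 5, no nonzero proper subspace is invariant under both $A$ and $D$. So the dimension grows in every step until $\mathcal V=\mathbb R^n$, which takes at most $n-1$ layers. After $j$ hops and the subsequent closure under $D$, the space $\mathcal V$ is spanned by the columns of all $LX$ with $L\in\mathcal L_j$. Thus at most $K$ hops are used. A final layer $H\mapsto HW_0$ produces any $Z$. ∎

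In particular, whatever the training loss is, a linear network matches every value that a nonlinear network attains on $G$.

**Relation to colour refinement.** Every vector in $\mathcal L_K\mathbf 1$ is constant on the classes that colour refinement produces in $K+1$ rounds. Theorem 5 thus implies Theorem 1.2 of Anastos et al. (2024), with all nodes separated after $O(\log n/\log(np))$ rounds.

**What the result does not say.** The weights depend on $G$, and we do not bound their size. The statement is asymptotic and concerns exact representation, so it makes no claim about optimization or test error. The proof also uses the term $DHW_2$, which arises because a message may depend on its receiver. We do not show that polynomials in $A$ alone suffice to produce every embedding.

## 4 The role of the perturbation

We first check that the two quantitative bounds in Theorem 5 cannot be substantially improved.

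**Proposition 7 (Noise level and number of hops are optimal).** *Let $G_0$ be the empty graph.*

1. *If $np\le(1-\varepsilon)\log n$, then with probability $1-o(1)$ there are two nodes that no message-passing network with input $X=\mathbf 1$ separates, linear or not.*
2. *Under Assumption 1, with probability $1-o(1)$, we have $\mathcal L_K\ne\mathbb R^{n\times n}$ and $\mathcal Z_K(e_1)\ne\mathbb R^{n\times d}$ for all $K<\log n/\log(6\Delta+1)$.*

*Proof of Part 1.* In this range, the Erdős–Rényi graph has at least two isolated nodes with probability $1-o(1)$. They receive the same output. ∎

*Proof of Part 2.* By the Chernoff bound, all degrees are at most $6\Delta$ with probability $1-o(1)$. Then at most $(6\Delta+1)^K<n$ nodes are within distance $K$ of node $1$. At any other node, every vector in $\mathcal L_Ke_1$ and every embedding in $\mathcal Z_K(e_1)$ vanishes. ∎

Next we remove the perturbation. A *nonlinear layer* applies an arbitrary function to every row of $H$, the same function for all rows. We allow any number of linear layers of any width before, between and after the nonlinear ones.

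With one-hot colours in $H$, a function of $(H,AH)$ performs a round of colour refinement. So $n-1$ nonlinear layers always suffice to reach its final partition. Linear layers can carry information over any distance, and one might hope that they reduce this number to $o(n)$. They do not. Our example is a chain of parity gadgets in the style of Cai et al. (1992).

**Proposition 8 (Without noise, linearly many nonlinear layers can be necessary).** *For every $r\ge1$ there is a graph with $8r+4$ nodes and maximum degree four that contains two nodes with the following property. On input $X=\mathbf 1$, a network with $2r+1$ nonlinear layers separates them, but no network with fewer than $r$ nonlinear layers does.*

*Proof.* The node set consists of the parts

$$P_t=\{(t,s,i):s=\pm1,\ i=1,2\}\quad(0\le t\le r),\qquad Q_t=\{[t,s_1,s_2]:s_1,s_2=\pm1\}\quad(1\le t\le r).$$

Join $[t,s_1,s_2]$ to $(t-1,s_1,1)$, $(t-1,s_2,2)$, $(t,s_1s_2,1)$ and $(t,s_1s_2,2)$. Also join $(0,-1,1)$ to $(0,-1,2)$. The two nodes in question are $(r,1,1)$ and $(r,-1,1)$.

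For the lower bound, let $x_t$ equal $s$ on $P_t$, and let $y_t$ and $z_t$ equal $s_1+s_2$ and $s_1s_2$ on $Q_t$. These vectors are zero elsewhere. Summing over neighbours gives

$$Ax_0=y_1+\tfrac12(x_0-\mathbf 1_{P_0}),\qquad Ax_t=y_{t+1}+2z_t\quad(0<t<r),\qquad Ay_t=2x_{t-1},\qquad Az_t=2x_t.$$

For $0\le\ell<r$, let $\mathcal V_\ell$ be spanned by the indicators of all parts together with

$$x_0,\dots,x_\ell,\qquad y_1,\dots,y_{\ell+1},\qquad z_1,\dots,z_\ell .$$

The matrix $A$ maps each indicator into the span of the indicators and $x_0$. The degree is constant on every part except $P_0$, where it is a function of $s$. Hence $\mathcal V_\ell$ is invariant under $A$ and $D$, and linear layers cannot leave it.

A row-wise function of vectors in $\mathcal V_\ell$ is a function of $s$ on $P_t$ for $t\le\ell$, and a symmetric function of $(s_1,s_2)$ on $Q_t$ for $t\le\ell+1$. It is constant on each remaining part. It therefore lies in $\mathcal V_\ell+\mathbb Rz_{\ell+1}$, which is contained in $\mathcal V_{\ell+1}$ if $\ell+1<r$. Since $\mathbf 1\in\mathcal V_0$, a network with fewer than $r$ nonlinear layers has all its outputs in $\mathcal V_{r-1}$. These vectors are constant on $P_r$.

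For the upper bound, let $u_t$ be the indicator of the nodes of $P_t$ with $s=-1$. The vector $u_0$ indicates the nodes of degree three, so one nonlinear layer computes it. Given $u_t$, let $u'$ indicate the nodes at which $Au_t=1$ and $u_t=0$. These are the nodes of $Q_{t+1}$ with $s_1s_2=-1$. Then $u_{t+1}$ indicates the nodes at which $Au'=2$. Thus $2r+1$ nonlinear layers compute $u_r$, which separates the two nodes. ∎

## 5 Conclusion

We have determined how many nonlinear layers a message-passing network needs in order to reach its full representational power on a fixed graph. In the worst case, the number is $\Theta(n)$. After each pair is flipped with probability $(1+\varepsilon)\log n/n$, it is zero with high probability, for every starting graph. Linear and nonlinear networks therefore have the same noise threshold for universality, up to a factor $1+o(1)$. Above this threshold, an advantage of nonlinear networks has to come from other sources, such as network size, conditioning or generalization. It remains open whether polynomial filters in the adjacency matrix alone are universal at the same noise level.

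## A Proofs

This appendix proves Lemmas 3 and 4. We set $\delta=b^{-1/2}$ and $m=\lceil\delta n\rceil$. We use the following Chernoff bounds for a binomial variable $B$ with mean $\mu$:

$$\Pr(B\ge x)\le2^{-x}\quad(x\ge6\mu),\qquad\qquad \Pr(B\le s)\le e^{-\mu}(e\mu/s)^s\quad(0<s\le\mu). \tag{2}$$

**Colours and typical outcomes.** Call a node $i$ of $M^\circ$ *stable* if $\chi$ is constant on $[\beta_i-2,\beta_i+b+2]$. Call $i$ *safe* if it is clean and both $i$ and all nodes close to it are stable. A safe node stays clean, with the same value of $\chi(\beta_i)$, if $\beta$ changes by at most two at $i$ and at each node close to $i$.

**Lemma 9 (Colours are spread out).** *Condition on $M$. Fix a set $Y$ of at most $n/4$ nodes of $M^\circ$, and condition also on the outcomes of the pairs inside $Y$. Then the $\beta_i$ with $i\in Y$ are independent. For each $i\in Y$ and each colour $t$,*

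$$\Pr(\chi(\beta_i)=t)\le b^{-9},\qquad\Pr(i\text{ is not stable})\le b^{-8}.$$

*Proof.* The variables depend on disjoint sets of remaining pairs, so they are independent. Each $i\in Y$ has at least $n/2$ unmarked pairs to $V\setminus Y$. At least $n/4$ of these have the same status in $G_0$, and each is flipped with probability $\pi/2\in[p/2,1/2]$.

Given the other pairs, $\beta_i$ is therefore a constant plus or minus a binomial variable of variance at least $\Delta/16$. This distribution is unimodal, with atoms of size $O(\Delta^{-1/2})$. For a unimodal distribution on the integers, a residue class modulo $L$ has mass at most $1/L$ plus twice the largest atom. So every residue class modulo $q^2$ has mass $O(q^{-2})$.

A colour corresponds to $q$ such classes, and failure of stability to at most $(b+4)q$ of them. The bounds follow from $q=b^{10}$. ∎

*Proof of Lemma 3.* Condition on $M$. There are at most $n^2b^{2k}$ choices of a path $w$ and a walk $w'$ with $k$ edges in $M^\circ$. Fix one with $w_i\ne w_i'$ for all $i$.

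The pairs $\{w_i,w_i'\}$ form an auxiliary graph without isolated nodes, on a set $Y$ with $k+1\le|Y|\le2k+2$. It has a spanning forest with at least $k/2$ edges. Expose the values $\chi(\beta_i)$ outward from a root in each tree. By Lemma 9, they agree along all forest edges with probability at most $b^{-9k/2}$. The union bound gives $n^2b^{-5k/2}\le n^{-20}$. ∎

**Lemma 10 (Typical outcomes).** *With probability at least $1-n^{-5}$, the outcome is* typical, *meaning that:*

*(a) every node lies in at most $12\Delta$ marked or active pairs;*

*(b) in each of $F_1$ and $F_2$, any two disjoint sets of $m$ nodes are joined by an edge;*

*(c) for each $t$, at most $\delta n$ nodes of $M^\circ$ have $\chi(\beta_i)=t$, and all but at most $\delta n$ nodes of $V$ are safe.*

*Proof.* By (2), property (a) fails with probability at most $n2^{-12\Delta}\le n^{-7}$. Each of $F_1,F_2$ is an Erdős–Rényi graph with edge probability $b/(48n)$. So (b) fails with probability at most $2\binom nm^2e^{-n/48}=e^{-\Omega(n)}$.

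For (c), put $h=\lceil n/b^4\rceil\ge n^{9/10}$, so that $\binom nh\le(eb^4)^h$. A *conflict* is a pair of close nodes with equal values of $\chi(\beta)$. We bound four events, using Lemma 9 for the last three.

- Some $h$ nodes lie outside $M^\circ$. Then more than $bh/2$ marked pairs meet them. For a fixed set of $h$ nodes, the expected number is at most $bh/12$. The probability is at most $(eb^4\,2^{-b/2})^h$.
- Some $h$ nodes of $M^\circ$ are not stable. The probability is at most $(eb^{-4})^h$.
- Some $h$ nodes of $M^\circ$ share a value of $\chi(\beta)$. The probability is at most $q(eb^{-5})^h$.
- There are $h$ disjoint conflicts. There are at most $b^2n$ close pairs, so the probability is at most $\binom{b^2n}hb^{-9h}\le(eb^{-3})^h$.

Each bound is at most $e^{-h}$. Suppose that none of the four events occurs. The first part of (c) holds because $h\le\delta n$. Collect the nodes outside $M^\circ$, the nodes of $M^\circ$ that are not stable, and the nodes of a maximal family of disjoint conflicts. These are at most $4h$ nodes, and every node that is not safe is equal or close to one of them. Since $4h(b^2+1)\le\delta n$, property (c) follows. ∎

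**Linked nodes.** The next proof uses two standard tools, the removal of a largest non-expanding set and depth-first search (see Krivelevich, 2019).

**Lemma 11 (Almost all nodes are linked).** *If (b) holds, then $|R(U)|\ge|U|-2m$ for every $U\subseteq V$ with $|U|\ge3n/4$.*

*Proof.* Let $F\in\{F_1,F_2\}$ and $|Y|\ge n/2$. We claim that deleting fewer than $m$ nodes from $Y$ leaves a set $Y'$ in which every nonempty $S\subseteq Y'$ with $|S|\le m$ has more than $b^{1/3}|S|$ neighbours in $Y'\setminus S$.

Write $N(\cdot)$ for the external neighbourhood in $F[Y]$. Take a largest set $B\subseteq Y$, possibly empty, with $|B|\le2m$ and $|N(B)|\le b^{1/3}|B|$. If $|B|\ge m$, then (b) gives $|Y|\le3m+2b^{1/3}m=o(n)$, which is false. So $|B|<m$. The set $Y'=Y\setminus B$ has the required property, since a violating set $S$ could be added to $B$.

Apply the claim to $F_2$ and $U$, obtaining $U'$. In $F_2[U']$, a ball grows by a factor of more than $b^{1/3}$ in each step until it has more than $m$ nodes. Two balls of that size intersect or are joined by an edge. So the diameter of $F_2[U']$ is at most $2\lceil3\log n/\log b\rceil+1\le k$. As $|U'|>n/2$, all nodes of $U'$ are central.

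Now apply the claim to $F_1$ and $U'$, obtaining $U''$. Run a depth-first search in $F_1[U'']$ from any $w\in U''$. Its component has more than $m\ge k$ nodes, so at some moment exactly $k$ nodes are finished. All their external neighbours are then on the stack. The stack is a path from $w$, and it has more than $b^{1/3}k\ge k$ nodes, all of them central. Hence $U''\subseteq R(U)$. ∎

**The rank estimate.** Exposing rows one at a time is a classical way to bound the rank of a random matrix (see, for example, Costello and Vu, 2008). We use the following form. Call a vector *full* if none of its entries is zero.

**Lemma 12 (Independent rows exclude full vectors).** *Let $a_1,\dots,a_N\in\mathbb R^s$ be independent, and suppose that $\Pr(a_i^{\mathsf T}z\ne0)\ge\theta$ for every $i$ and every full vector $z$. The probability that some full vector is orthogonal to all $a_i$ is at most $\Pr(\operatorname{Bin}(N,\theta)<s)$. If $N\theta/s\to\infty$, this is at most $e^{-(1-o(1))N\theta}$.*

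*Proof.* Let $Y_i=\{a_1,\dots,a_i\}^\perp$. Call step $i$ a success if $Y_{i-1}$ contains no full vector or if $Y_i\ne Y_{i-1}$. Given the past, each step succeeds with probability at least $\theta$. If $Y_N$ contains a full vector, then every success lowered the dimension, so there were fewer than $s$ successes. The last statement follows from (2). ∎

*Proof of Lemma 4.* Fix $t,t'$, and write $U=U_{t,t'}$ and $R=R(U)$. For a typical outcome, (c) and Lemma 11 give

$$|C_t\cup C_{t'}|\le|V\setminus U|\le3\delta n,\qquad|V\setminus R|\le6\delta n .$$

Call a nonempty set $T\subseteq V$ *bad* if $A_{R,T}z=0$ for some full $z\in\mathbb R^T$. The kernel of a matrix is spanned by its nonzero vectors of minimal support, and each such support carries only one of them up to scaling. So $\kappa_{t,t'}$ is at most the number of bad subsets of $C_t\cup C_{t'}$. Since $\kappa_{t,t'}\le n$ always,

$$\mathbb E\,\kappa_{t,t'}\le n^{-4}+\sum_{1\le|T|\le3\delta n}\Pr(T\text{ is bad and the outcome is typical}). \tag{3}$$

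Put $s=|T|$ and $\gamma=\sqrt\delta$. We split the sum according to the size of $ps$.

*Large sets: $ps>\gamma$.* Fix $T$ and a set $R_0$ that omits at most $6\delta n$ nodes. There are at least $n/2$ nodes $w\in R_0\setminus T$, and their rows $A_{w,T}$ are independent. If a row contains a marked or active pair, the coin of that pair makes its product with a given full vector nonzero with probability at least $1/2$. Since $\frac12(1-(1-2p)^s)\ge\gamma/2$, Lemma 12 applies with $\theta=\gamma/2$.

As $s\le3\delta n=o(\gamma n)$, the probability that $A_{R_0,T}$ annihilates a full vector is at most $e^{-\gamma n/5}$. The number of pairs $(T,R_0)$ is $\exp(O(n\delta\log(1/\delta)))=e^{o(\gamma n)}$. Large sets therefore contribute at most $e^{-\gamma n/6}\le n^{-4}$ to (3).

*Small sets: $ps\le\gamma$.* Here a union bound over $R$ is too expensive. Instead, we find a large subset of $R$ before exposing its rows.

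Fix $T$. Call $w\notin T$ *light* if it has no marked pair and at most one active pair to $T$. Reveal $M$, the labels, the set of light nodes, and the outcomes of all pairs except those between $T$ and light nodes. This determines $F_1$ and $F_2$.

Conditionally, the rows $A_{w,T}$ of light nodes are independent. Each contains an active pair with probability

$$\frac{s\pi}{1-\pi+s\pi}\ \ge\ \frac{s\pi}{1+2\gamma}=(2-o(1))ps,$$

and the coin of that pair is still fair. These rows thus satisfy the hypothesis of Lemma 12 with $\theta=(1-o(1))ps$.

If the revealed information has no typical completion, it contributes nothing to (3). Otherwise, fix one typical completion, chosen as a function of the revealed information. Let $U^*$ consist of the nodes that, in this completion, are safe, have $\chi(\beta_i)\notin\{t,t'\}$, and are neither in $T$ nor close to a node of $T$. Since $s\le n/\Delta$,

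$$|U^*|\ge n-3\delta n-(b^2+1)s=(1-o(1))n .$$

For a light node $w$, the number $\beta_w$ is within one of the value it would have without an active pair to $T$. For the other nodes outside $T$, it is already determined. So outside $T$, any two completions differ by at most two in each coordinate of $\beta$. By safety, $U^*\subseteq U$ in *every* completion, typical or not. Consequently $R(U^*)\subseteq R$ in every completion.

The set $R(U^*)$ is determined by the revealed information, and it has $(1-o(1))n$ nodes by Lemma 11. By (a), applied to the fixed completion, at most $12\Delta s\le12\gamma n$ nodes outside $T$ are not light. Hence $R(U^*)$ contains $N=(1-o(1))n$ light nodes.

If $T$ is bad, some full vector is orthogonal to the rows of all these nodes. Since $N\theta=(1-o(1))\Delta s$ and $\Delta\to\infty$, Lemma 12 bounds the conditional probability by $e^{-(1-o(1))\Delta s}$. This bound is uniform in $T$ and in the revealed information.

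Assumption 1 gives $n\le e^{\Delta/(1+\varepsilon)}$. Small sets therefore contribute at most

$$\sum_{s\ge1}\big(ne^{-(1-o(1))\Delta}\big)^s\le e^{-c\Delta},\qquad c=\frac{\varepsilon}{2(1+\varepsilon)}.$$

Adding the two contributions to the first term of (3) proves the lemma. ∎
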